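# A sum-of-squares proof of the Lukšan–Vlček theorem on tridiagonal preconditioning of pentadiagonal Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lukšan and Vlček proved that a tridiagonal preconditioner computed from two gradient differences, with equal and sufficiently small steps, is positive definite for a class of pentadiagonal Hessians that need not be diagonally dominant. The class is defined by elementwise bounds and a nondegeneracy condition. We prove this theorem, with a misprinted index range corrected, by one sum-of-squares estimate and one system of two linear equations. The same argument gives the sharp nondegeneracy condition for unequal steps.

**Keywords:** truncated Newton method, tridiagonal preconditioner, numerical differentiation, positive definiteness, sum of squares.

## 1 Introduction

Let $F:R^n\to R$ be a twice continuously differentiable function to be minimized, and write

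$$g(x)=\nabla F(x),\qquad G(x)=\nabla^2F(x).$$

The matrix-free truncated Newton method finds a search direction by applying conjugate gradients to $G(x)d=-g(x)$, with every product by $G(x)$ replaced by a gradient difference. A preconditioner for this iteration must be positive definite, and it must be built without access to the elements of $G(x)$.

Lukšan and Vlček [3] use the symmetric tridiagonal matrix determined by two gradient differences. This matrix can be indefinite even when $G(x)$ is positive definite, so they give four sufficient conditions for its definiteness. Three of them (Theorems 3, 5 and 6 of [3]) assume diagonal dominance of the Hessian or of its tridiagonal part. Our subject is their main result, Theorem 4 of [3], which assumes no dominance and applies to discretized boundary value problems.

The following earlier work is closest to ours.

- The proof in [3] splits the quadratic form of the preconditioner into overlapping $2\times2$ blocks, with diagonal corrections near both ends. It estimates two kinds of determinants, and then applies an auxiliary criterion that carries definiteness from one block along the chain. We know of no other proof. All comparisons refer to the 2013 report, as we have not consulted its later journal version.
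- Recovering a sparse symmetric Hessian from gradient differences by substitution goes back to Powell and Toint [4]. In domain decomposition, building band approximations from such products is called probing; see Chan and Mathew [2].
- Moving positive off-diagonal elements of a symmetric matrix to the diagonal adds a positive semidefinite matrix. This is the principle of the diagonally compensated reduction of Axelsson and Kolotilina [1].

In this paper, we combine the last idea with a fact recorded in Example 2 of [3] but not used in the proof there: the extreme Hessian allowed by the theorem is the square of a tridiagonal matrix. Each of the two facts supplies a sum of squares, and the two sums vanish together only at the zero vector. The block splitting, the end corrections, the determinant estimates and the auxiliary criterion are then unnecessary. Section 2 contains the proof, which uses no result of the cited papers, and its extension to unequal steps. Section 3 notes a consequence for the use of the preconditioner.

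## 2 Positive definiteness of the preconditioner obtained from gradient differences

Throughout, $n\ge3$, the point $x$ is fixed, and scalars whose indices are out of range are zero. Choose $\delta_i>0$, $1\le i\le n$, and put

$$p_i=[\delta_1,0,\delta_3,0,\dots]^T\ \text{ for odd } i,\qquad p_i=[0,\delta_2,0,\delta_4,\dots]^T\ \text{ for even } i.$$

For $\varepsilon>0$, the preconditioner of [3] is the symmetric tridiagonal matrix $T(\varepsilon)$ whose diagonal elements $\alpha_i$ and off-diagonal elements $\beta_i$ are defined by

$$
\begin{aligned}
\delta_i\alpha_i&=\frac{g_i(x+\varepsilon p_i)-g_i(x)}{\varepsilon}, &&1\le i\le n,\\
\delta_{i-1}\beta_{i-1}+\delta_{i+1}\beta_i&=\frac{g_i(x+\varepsilon p_{i+1})-g_i(x)}{\varepsilon}, &&1\le i\le n-1.
\end{aligned}\tag{1}
$$

**Remark 1** Let $G=G(x)$ be pentadiagonal, with elements $\tilde\alpha_i=G_{ii}$, $\tilde\beta_i=G_{i,i+1}$, $\tilde\gamma_i=G_{i,i+2}$. As $\varepsilon\to0$, the right-hand sides of (1) tend to

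$$(Gp_i)_i=\delta_{i-2}\tilde\gamma_{i-2}+\delta_i\tilde\alpha_i+\delta_{i+2}\tilde\gamma_i,\qquad (Gp_{i+1})_i=\delta_{i-1}\tilde\beta_{i-1}+\delta_{i+1}\tilde\beta_i.$$

Hence $T(\varepsilon)$ tends to the tridiagonal matrix $T(0)$ with elements

$$\alpha_i=\tilde\alpha_i+\frac{\delta_{i-2}}{\delta_i}\tilde\gamma_{i-2}+\frac{\delta_{i+2}}{\delta_i}\tilde\gamma_i,\qquad \beta_i=\tilde\beta_i.\tag{2}$$

Positive definiteness is an open condition on symmetric matrices, so it passes from $T(0)$ to $T(\varepsilon)$ for all sufficiently small $\varepsilon>0$. If $F$ is quadratic, then $T(\varepsilon)=T(0)$ for every $\varepsilon>0$.

Let $m_i$ be the number of neighbours of $i$ in the sequence $1,\dots,n$. Thus $m_1=m_n=1$, and $m_i=2$ otherwise. In this notation, Theorem 4 of [3] reads as follows.

**Theorem 1** *Let $G(x)$ be pentadiagonal, and suppose that real numbers $\psi_1,\dots,\psi_n$ satisfy*

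$$
\begin{aligned}
\tilde\alpha_i&\ge\psi_i^2+m_i, &&1\le i\le n,\\
|\tilde\beta_i|&\le|\psi_i+\psi_{i+1}|, &&1\le i\le n-1,\\
\tilde\gamma_i&\ge1, &&1\le i\le n-2,
\end{aligned}\tag{3}
$$

*and*

$$\psi_k\psi_{k+1}\ne m_km_{k+1}\quad\text{for some } k,\ 1\le k\le n-1.\tag{4}$$

*If all $\delta_i$ are equal, then $T(\varepsilon)$ is positive definite for every sufficiently small $\varepsilon>0$.*

**Proof** Given $v\in R^n$, choose the signs in $w_i=\pm v_i$ one after another so that $(\psi_i+\psi_{i+1})w_iw_{i+1}\ge0$ for $1\le i\le n-1$. This is the usual change of signs for tridiagonal forms. By (2), and then by (3) applied term by term,

$$
\begin{aligned}
v^TT(0)v&=\sum_{i=1}^n\tilde\alpha_iv_i^2+2\sum_{i=1}^{n-1}\tilde\beta_iv_iv_{i+1}+\sum_{i=1}^{n-2}\tilde\gamma_i(v_i^2+v_{i+2}^2)\\
&\ge\sum_{i=1}^n(\psi_i^2+m_i)w_i^2-2\sum_{i=1}^{n-1}(\psi_i+\psi_{i+1})w_iw_{i+1}+\sum_{i=1}^{n-2}(w_i^2+w_{i+2}^2)\\
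&=\sum_{i=1}^n(\psi_iw_i-w_{i-1}-w_{i+1})^2+\sum_{i=1}^{n-2}(w_i-w_{i+2})^2.
\end{aligned}\tag{5}
$$

The last equality follows by expanding the squares, since the products $2w_iw_{i+2}$ cancel between the two sums.

Suppose that $v^TT(0)v\le0$, so that every square in the last line vanishes. The second sum shows that $w_1,\dots,w_n$ has period two. The terms $i=k$ and $i=k+1$ of the first sum then give

$$\psi_kw_k=m_kw_{k+1},\qquad \psi_{k+1}w_{k+1}=m_{k+1}w_k.$$

By (4), this system is nonsingular, so $w_k=w_{k+1}=0$. Periodicity gives $w=0$, and hence $v=0$. Thus $T(0)$ is positive definite, and so is $T(\varepsilon)$ for small $\varepsilon>0$. □

Condition (4) says that one of the numbers

$$\psi_1\psi_2-2,\qquad \psi_i\psi_{i+1}-4\quad(2\le i\le n-2),\qquad \psi_{n-1}\psi_n-2$$

is nonzero. The statement in [3] prints the middle range as $2\le i\le n-1$, whereas the determinant estimates in its proof have the range $2\le i\le n-2$ used here. The next example shows that the printed range must be a misprint.

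**Example 1** Let $J$ be the symmetric tridiagonal matrix with diagonal $\psi_1,\dots,\psi_n$ and off-diagonal elements $-1$, and let

$$F(x)=\tfrac12\|Jx\|^2.\tag{6}$$

The Hessian $G=J^2$ has elements $\tilde\alpha_i=\psi_i^2+m_i$, $\tilde\beta_i=-(\psi_i+\psi_{i+1})$, $\tilde\gamma_i=1$, so it satisfies (3) with equalities. Take $\psi_i=m_i$ and equal $\delta_i$. Then $Je=0$ for $e=[1,\dots,1]^T$. By (2), the matrices $T(0)$ and $G$ have the same row sums, so $T(\varepsilon)e=J^2e=0$ for every $\varepsilon>0$. Thus $T(\varepsilon)$ is singular, although $\psi_{n-1}\psi_n-4=-2\ne0$.

Theorem 4 of [3] requires equal $\delta_i$. The argument above extends to arbitrary positive $\delta_i$ if the numbers $m_i$ in (4) are replaced by

$$\mu_i=\frac{\delta_{i-1}+\delta_{i+1}}{\delta_i},\qquad 1\le i\le n.$$

For equal $\delta_i$ we have $\mu_i=m_i$, so part (b) of the next theorem also shows that (4) cannot be replaced by any weaker condition on the $\psi_i$.

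**Theorem 2** *Let $\delta_i>0$ and $\psi_i\in R$, $1\le i\le n$, be arbitrary.*

*(a) Suppose that $\psi_k\psi_{k+1}\ne\mu_k\mu_{k+1}$ for some $k$, $1\le k\le n-1$. If $G(x)$ is pentadiagonal and satisfies (3), then $T(\varepsilon)$ is positive definite for every sufficiently small $\varepsilon>0$.*

*(b) If there is no such $k$, then the Hessian of the function (6) satisfies (3), but $T(\varepsilon)$ is not positive definite for any $\varepsilon>0$.*

**Proof** (a) Choose $w$ as before and put $z_i=w_i/\delta_i$. By (2), the coefficient of $\tilde\gamma_i$ in $v^TT(0)v$ is now $\delta_i\delta_{i+2}(z_i^2+z_{i+2}^2)$. The computation (5) therefore becomes

$$v^TT(0)v\ge\|Jw\|^2+\sum_{i=1}^{n-2}\delta_i\delta_{i+2}(z_i-z_{i+2})^2.\tag{7}$$

If $z$ has period two, then $(Jw)_i=\delta_i(\psi_iz_i-\mu_iz_j)$ for any neighbour $j$ of $i$. Hence the right-hand side of (7) vanishes exactly when $z$ has period two and

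$$\psi_iz_i=\mu_iz_{i+1},\qquad\psi_{i+1}z_{i+1}=\mu_{i+1}z_i,\qquad1\le i\le n-1.\tag{8}$$

For $i=k$, these equations force $z_k=z_{k+1}=0$, so $z=0$ and $v=0$. Remark 1 completes the argument.

(b) The numbers $r_i=\psi_i/\mu_i$ satisfy $r_ir_{i+1}=1$, so they alternate between $r_1$ and $1/r_1$. Therefore $z=[1,r_1,1,r_1,\dots]^T$ solves (8). For the function (6), the elements listed in Example 1 make (7) an identity when $v=w$, whatever the signs of the $w_i$. The nonzero vector with elements $w_i=\delta_iz_i$ thus satisfies $w^TT(\varepsilon)w=w^TT(0)w=0$. □

## 3 Implementation notes

The methods of [3] discard $T(\varepsilon)$ whenever it is not positive definite, so it is useful to know when this cannot happen. For every pentadiagonal Hessian, (2) gives the compensation identity behind the second sums in (5) and (7):

$$v^TT(0)v=v^TG(x)v+\sum_{i=1}^{n-2}\tilde\gamma_i\,\delta_i\delta_{i+2}\left(\frac{v_i}{\delta_i}-\frac{v_{i+2}}{\delta_{i+2}}\right)^2.\tag{9}$$

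Consider the application in Example 2 of [3], the least squares discretization of $y''=\varphi(y)$ with mesh size $h$ and twice continuously differentiable $\varphi$. Here

$$F(x)=\frac12\sum_{i=1}^nf_i(x)^2,\qquad f_i(x)=h^2\varphi(x_i)+2x_i-x_{i-1}-x_{i+1},$$

where $x_0$ and $x_{n+1}$ now denote the prescribed boundary values. With $\psi_i=2+h^2\varphi'(x_i)$, the Hessian is

$$G(x)=J^2+\operatorname{diag}\big(h^2f_i(x)\varphi''(x_i)\big),$$

so $\tilde\gamma_i=1$ for $1\le i\le n-2$. Two conclusions follow.

- Let $\varphi$ be linear and $n\ge4$. Then $G(x)=J^2$ and all $\psi_i$ are equal, so (4) holds because $m_1m_2=2$ and $m_2m_3=4$. For equal $\delta_i$ and sufficiently small $\varepsilon$, Theorem 1 shows that $T(\varepsilon)$ is positive definite, as was found in [3].
- Let $\varphi$ be possibly nonlinear and the $\delta_i>0$ arbitrary. By (9), $T(0)$ is positive definite at every point where $G(x)$ is. At such a point, in exact arithmetic, the preconditioner is not discarded if $\varepsilon$ is below a threshold that may depend on $x$ and the $\delta_i$.
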